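# Sharp limits on asymmetry and approximation for Liebscher products of symmetric copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liebscher's construction turns symmetric copulas into an asymmetric one by distorting their arguments and multiplying the results. We determine how far it can go when the symmetric factors, their number and the distortions are all arbitrary. In dimension two, the largest value of $|C(u,v)-C(v,u)|$ for $u\le v$ is $\min\{u,\,v-u,\,v(1-v)\}$. The maximal asymmetry is therefore $1/4$, against $1/3$ for general copulas, and two factors attain it. In large dimension $d$, with factors symmetric in all $d$ arguments, it equals $1-(\log_2 d+\vartheta_d)/d$ with $0.91\le\vartheta_d\le1$. We also study the largest uniform distance from a copula to the class. For comonotonic factors and arbitrary distortions it is exactly $(1-1/d)^d$. For arbitrary symmetric factors it has the same limit $1/e$, and it is at least $1/2-o(1)$ if only $o(\log d)$ factors are allowed.

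## 1. Introduction

The dependence structure of a random vector $(X_1,\dots,X_d)$, $d\ge2$, with continuous marginal distribution functions $F_j$ is carried by its copula $C$, the cumulative distribution function (cdf) of $(F_1(X_1),\dots,F_d(X_d))$. We call $C$ symmetric if $C(\mathbf u)=C(\mathbf u_\sigma)$ for every $\mathbf u\in[0,1]^d$ and every rearrangement $\mathbf u_\sigma$ of its coordinates. Many standard families have this property. The following result is a common way to remove it.

**Theorem 1** (Liebscher [16]). *Let $C_1,\dots,C_K$ be $d$-variate copulas. Let $g_j^{(k)}$ be increasing bijections of $[0,1]$ such that*
$$\prod_{k=1}^K g_j^{(k)}(t)=t,\qquad t\in[0,1],\ j\in\{1,\dots,d\}.\tag{1}$$
*Then the following function is a copula:*
$$\tilde C(\mathbf u)=\prod_{k=1}^K C_k\big(g_1^{(k)}(u_1),\dots,g_d^{(k)}(u_d)\big).\tag{2}$$

The case of two factors and power functions is Khoudraji's device [13]. Arbel, Crispino and Girard [2] gave an iterative representation of (2) and an inference method that accommodate any $K$, and they singled out the products of comonotonic factors. Their work raises the question of how much can be reached once the number of factors and the distortions $g_j^{(k)}$ are left free.

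We allow all nondecreasing distortions $g_j^{(k)}:[0,1]\to[0,1]$ that satisfy (1). Such a function $g$ obeys $g(t)\ge t$ and $1\le g(t)/g(s)\le t/s$ for $0<s\le t$, so it is continuous on $(0,1]$. The functions $g(t)^{1-\varepsilon}t^{\varepsilon/K}$ then meet the assumptions of Theorem 1, and the resulting copulas converge uniformly to (2) as $\varepsilon\to0$. Thus (2) is still a copula, and this convention changes none of the suprema and infima below.

Let $\mathcal L_d$ be the class of copulas (2) with $K$ arbitrary and all $C_k$ symmetric. Let $\mathcal L_d^{\rm co}$ be the subclass in which every $C_k$ is the comonotonic copula $M(\mathbf u)=\min_ju_j$. For a class $\mathcal F$ of $d$-variate copulas, define the *maximal asymmetry* and the *covering radius* by
$$\mu(\mathcal F)=\sup_{\tilde C\in\mathcal F}\ \max_{\mathbf u,\sigma}|\tilde C(\mathbf u)-\tilde C(\mathbf u_\sigma)|,\qquad R(\mathcal F)=\sup_{C}\ \inf_{\tilde C\in\mathcal F}\|C-\tilde C\|_\infty ,$$
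where $C$ ranges over all $d$-variate copulas.

For the class of all copulas, $\mu=1/3$ when $d=2$ (Klement and Mesiar [14], Nelsen [19]), and $\mu=(d-1)/(d+1)$ in general (Harder and Stadtmüller [12]). Sharp bivariate values are known for several subclasses. They include $3-2\sqrt2$ under positive quadrant dependence [4], $\sqrt5-2$ under negative quadrant dependence [8], and $4/27$ for Marshall copulas [15]; extreme-value copulas are treated in [7]. Asymmetry under Khoudraji's device is discussed in [6, 9]. We know of no bound below the universal ones that holds for the whole of $\mathcal L_d$, and of no computation of its covering radius.

Our main results are collected in the following table.

| Class | Maximal asymmetry $\mu$ | Covering radius $R$ |
|---|---|---|
| $\mathcal L_2$ | $1/4$ | at least $1/18$ |
| $\mathcal L_d$, $d\to\infty$ | $1-(\log_2d+O(1))/d$ | $1/e-O(d^{-1/2})$ |
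| $\mathcal L_d^{\rm co}$, all $d\ge 2$ | $\frac{d-1}{d+1}\big(\frac2{d+1}\big)^{2/(d-1)}$ | $(1-1/d)^d$ |

Section 2 deals with the asymmetry of $\mathcal L_d$, Section 3 with comonotonic factors, and Section 4 with approximation by $\mathcal L_d$. Section 5 lists what remains open. All proofs are in the appendices.

We write $\Pi(\mathbf u)=\prod_ju_j$, $W(s,t)=(s+t-1)_+$, and $\vee,\wedge$ for maximum and minimum. We use freely the Fréchet–Hoeffding bounds and the Lipschitz property of copulas, in the form
$$C(\mathbf x)-C(\mathbf y)\le\sum_j(x_j-y_j)_+.\tag{3}$$

## 2. Asymmetry of the copula

### 2.1. The bivariate case

For $u\le v$, the largest value of $|C(u,v)-C(v,u)|$ over all copulas is $\min\{u,v-u,1-v\}$, see [14]. Liebscher's construction loses a factor $v$ in the last term.

**Proposition 1.** *For all $0\le u\le v\le1$,*
$$\max_{\tilde C\in\mathcal L_2}|\tilde C(u,v)-\tilde C(v,u)|=\min\{u,\ v-u,\ v(1-v)\},\tag{4}$$
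*and the maximum is attained with $K=2$. In particular, $\mu(\mathcal L_2)=1/4$.*

**Example 1** (Extremal two-factor copulas). Fix $v\in(0,1)$, put $\omega=v\vee\frac12$, and let
$$D_v(s,t)=W\Big(s\vee\omega,\ 1\wedge\frac tv\Big)\,M\Big(1\wedge\frac s\omega,\ t\vee v\Big).$$
The distortions satisfy (1), so $D_v\in\mathcal L_2$. For $u\le v$,
$$D_v(u,v)=u\wedge\omega v,\qquad D_v(v,u)=\big(u-(1-\omega)v\big)_+.$$
The difference is $\min\{u,v-u,(1-\omega)v\}$, which is the right-hand side of (4) when $v\ge1/2$. When $v<1/2$, both expressions reduce to $\min\{u,v-u\}$. For instance, $D_{1/2}(\frac14,\frac12)=\frac14$ and $D_{1/2}(\frac12,\frac14)=0$.

Thus there is no point of the square at which more than two factors increase the attainable asymmetry. The bound also keeps the class away from a specific copula.

**Corollary 1.** *Nelsen's copula $\min\{s,t,(s-\frac13)_++(t-\frac23)_+\}$ from [19] is at uniform distance at least $1/18$ from $\mathcal L_2$. Moreover, $R(\mathcal L_d)\ge1/18$ for every $d\ge2$.*

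### 2.2. Large dimensions

For unrestricted copulas, $1-\mu=2/(d+1)$. For $\mathcal L_d$ this gap is larger by a logarithmic factor.

**Proposition 2.** *For all sufficiently large $d$,*
$$\log_2d+0.91\ \le\ d\,\{1-\mu(\mathcal L_d)\}\ \le\ \log_2d+1 .$$
*The upper bound holds for every $d\ge8$, and two factors suffice for it.*

**Example 2** (Latin hypercube factor). Let $H_d$ be the cdf of $((\pi(j)-U_j)/d)_{j\le d}$, where $\pi$ is a uniform random permutation and the $U_j$ are uniform on $[0,1]$, all independent [17]. This is a symmetric copula. For an integer $\nu\le d$, the coordinates that exceed $1-\nu/d$ form a uniform random set of size $\nu$. With $m=\lfloor d/2\rfloor$, the upper bound in Proposition 2 comes from
$$\tilde C(\mathbf u)=\min(u_1,\dots,u_m)\,H_d(1,\dots,1,u_{m+1},\dots,u_d).\tag{5}$$
This is Khoudraji's device with exponents $0$ and $1$. For large $d$, no choice of symmetric factors and distortions improves on its asymmetry by more than $0.09/d$.

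## 3. The comonotonic-based Liebscher copula

The comonotonic-based copulas of [2] use power functions. Once general distortions are allowed, both $\mu$ and $R$ can be computed in every dimension.

### 3.1. Asymmetry

**Proposition 3.** *Every $\tilde C\in\mathcal L_d^{\rm co}$ satisfies $\tilde C(\mathbf u_\sigma)\ge\tilde C(\mathbf u)^{(d+1)/2}$ for all $\mathbf u$ and $\sigma$. Moreover,*
$$\mu(\mathcal L_d^{\rm co})=\frac{d-1}{d+1}\Big(\frac2{d+1}\Big)^{2/(d-1)}.$$

The proof is a multiplicative version of the argument in [12]. For $d=2$ the value is $4/27$, which was found in [15] for the subclass of Marshall copulas. As $d\to\infty$, we have $1-\mu(\mathcal L_d^{\rm co})\sim2\ln d/d$. By Proposition 2, general symmetric factors shrink this gap only by the asymptotic factor $2\ln2$.

### 3.2. Approximation

For $t\in[0,1)$, define
$$\phi(t)=-\ln(1-t)-t,\qquad \phi_1(t)=\int_0^t\min\Big\{\frac s{1-s},\frac1{d-1}\Big\}\,ds,\qquad\phi_2=\phi-\phi_1 .$$
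Given a copula $C$, let
$$C^\sharp(\mathbf u)=\exp\Big\{C(\mathbf u)-1-\sum_{j=1}^d\phi_1(1-u_j)-\max_j\phi_2(1-u_j)\Big\},$$
with $C^\sharp(\mathbf u)=0$ if some $u_j=0$.

**Proposition 4.** *For every $d$-variate copula $C$, the function $C^\sharp$ is a uniform limit of members of $\mathcal L_d^{\rm co}$, and*
$$C^2\le C^\sharp\le\Big(1-\frac{1-C}d\Big)^d.\tag{6}$$
*Moreover, $R(\mathcal L_d^{\rm co})=(1-1/d)^d$.*

The term $e^{C-1}$ is the cdf of a Poisson maximum, a classical object in max-infinite divisibility [3]. The other two terms restore uniform margins, and the split between $\phi_1$ and $\phi_2$ is chosen to give the exact constant. Comparisons with the same constant are familiar from the correlation gap in stochastic optimization [1].

## 4. Approximation with arbitrary symmetric factors

### 4.1. A limit on negative dependence

The obstruction in Proposition 4 is that every member of $\mathcal L_d^{\rm co}$ dominates $\Pi$. Symmetric factors can be negatively dependent, so they might be expected to remove it. In high dimension they do not.

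**Proposition 5.** *Let $\tilde C\in\mathcal L_d$ and $1\le n\le d$. If at most $n$ coordinates of $\mathbf u$ differ from $1$ and $M(\mathbf u)>(n-1)/d$, then*
$$\tilde C(\mathbf u)\ge\Pi(\mathbf u)^{1/\{M(\mathbf u)-(n-1)/d\}}.$$

This is in the spirit of the finite de Finetti theorem of Diaconis and Freedman [5]. An additive error for each factor would accumulate with $K$, however. Here the error sits in the exponent, so the inequality survives multiplication.

**Corollary 2.** *For $d\ge10$,*
$$\exp\Big(-\frac1{1-3/\sqrt d}\Big)\le R(\mathcal L_d)\le\Big(1-\frac1d\Big)^d .$$
*In particular, $R(\mathcal L_d)\to1/e$.*

In the worst case, therefore, all symmetric factors together do asymptotically no better than the single factor $M$ used repeatedly.

### 4.2. The number of factors

Two factors essentially exhaust the asymmetry of the construction. They do not exhaust its power of approximation.

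**Proposition 6.** *For every $\delta>0$ there is $c>0$ with the following property. For all sufficiently large $d$, some $C\in\mathcal L_d^{\rm co}$ is at uniform distance at least $1/2-\delta$ from every member of $\mathcal L_d$ with $K\le c\ln d$ factors.*

Approaching the radius $1/e$ thus requires $K$ to grow with $d$. This supports the use of many factors advocated in [2].

## 5. Conclusion

With symmetric factors, Liebscher's construction has maximal bivariate asymmetry $1/4$ and limiting covering radius $1/e$. These limits hold for all $K$ and all distortions. For data drawn from Nelsen's copula, for example, every posterior draw under a prior on $\mathcal L_2$ has uniform error at least $1/18$, whatever the sample size.

We have not determined the exact value of $\mu(\mathcal L_d)$ for fixed $d\ge3$, or of $R(\mathcal L_d)$ for fixed $d$. The sharp bivariate constant under the restriction to power functions also remains open.

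## Appendix A. Proofs of main results

**Proof of Proposition 1.** The cases $u=0$, $u=v$ and $v=1$ are trivial, and Example 1 gives attainment. The class $\mathcal L_2$ is stable under exchange of the arguments, so it suffices to bound
$$\Delta=\tilde C(u,v)-\tilde C(v,u),\qquad 0<u<v<1 .$$
Clearly $\Delta\le u$, and (3) gives $\Delta\le v-u$. These two bounds imply $\Delta\le v(1-v)$ if $v\le1/2$ or $u\ge v^2$. We therefore assume
$$v>1/2,\qquad u<v^2,$$
and prove $\Delta\le v(1-v)$. Write $g_k=g_1^{(k)}$ and $h_k=g_2^{(k)}$.

*Case 1: $h_k(u)\ge u/v$ for all $k$.* Let $\lambda=v/u>1$ and $\psi(t)=(1-\lambda(1-t))_+$. Then $\psi(s)\psi(t)\ge\psi(st)$ on $[0,1]^2$. Indeed, if $\psi(st)>0$, all three values are positive and the difference is $\lambda(\lambda-1)(1-s)(1-t)$. The lower Fréchet–Hoeffding bound gives
$$C_k(g_k(v),h_k(u))\ge(h_k(u)+g_k(v)-1)_+\ge h_k(u)\,\psi(g_k(v)).$$
Multiplying over $k$ yields $\tilde C(v,u)\ge u\psi(v)\ge u-v(1-v)$. Since $\tilde C(u,v)\le u$, the claim follows.

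In the remaining cases we may assume that $h_1(u)<u/v$. Set
$$a=g_1(u),\quad A=g_1(v),\quad b=h_1(u),\quad B=h_1(v),$$
$$m=A\wedge B,\quad\gamma=B-m,\quad b'=u/b .$$
Then $a\le A$, $b\le B$, $m\ge v$ and $b<v<b'$. Put $P_1=C_1(a,B)$ and $Q_1=C_1(A,b)$. By symmetry, $Q_1=C_1(b,A)$ as well.

On $(0,1]^2$, the product of the other factors is a bivariate cdf with margins $s/g_1(s)$ and $t/h_1(t)$. Let $P'$ and $Q'$ be its values at $(u,v)$ and $(v,u)$. Then $\Delta=P_1P'-Q_1Q'$, and
$$P'\le \frac ua,\qquad b'+\frac vA-1\le Q'\le b'\le \frac vB,\qquad P'-Q'\le\frac vB-b' .\tag{7}$$

*Case 2: $a\le b$.* We have $P_1\le m$ and $P_1\le C_1(b,B)\le C_1(b,A)+\gamma=Q_1+\gamma$. By (7) and $b'>v$,
$$\Delta=P_1(P'-Q')+(P_1-Q_1)Q'\le m\Big(\frac vB-v\Big)+\gamma\frac vB=v(1-m)\le v(1-v).$$

*Case 3: $a>b$.* Let $f=a\wedge B$, so that $b\le f\le m$. We have
$$P_1\le Q_1+f-b+\gamma .$$
If $a\le B$, this is (3) applied to $C_1(a,B)-C_1(b,A)$. If $a>B$, it follows from (3) applied to $C_1(a,B)-C_1(A,b)$.

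Let $r=b-Q_1$. The Fréchet–Hoeffding bounds give $0\le r\le b\wedge(1-A)$ and $P_1\le f$. Hence $P_1\le f-(r-\gamma)_+$, and (7) yields
$$P_1P'\le u\Big(1-\frac{(r-\gamma)_+}m\Big),\qquad Q_1Q'\ge(b-r)\Big(b'+\frac vA-1\Big).$$
Subtracting and using $u=bb'$, we get
$$\Delta\le b'\Big\{r-\frac{b(r-\gamma)_+}m\Big\}+(b-r)\Big(1-\frac vA\Big).$$
The expression in braces is nonnegative because $b\le m$. Therefore
$$\Delta\le\Psi(b,r):=\frac vB\Big\{r-\frac{b(r-\gamma)_+}m\Big\}+(b-r)\Big(1-\frac vA\Big).$$
For fixed $A$, $B$ and $v$, the function $\Psi$ is affine in $b$, and $r\le b\le v$. It remains to bound $\Psi(r,r)$ and $\Psi(v,r)$.

If $r\le\gamma$, then $\Psi(r,r)\le v\gamma/B=v(1-m/B)\le v(1-v)$. If $r>\gamma$, we use $r\le B$ and $r\le1-A\le1-v<1/2$ to get
$$\Psi(r,r)=\frac vm\,r\Big(1-\frac rB\Big)\le r(1-r)\le v(1-v).$$

The function $r\mapsto\Psi(v,r)$ is affine on $[0,\gamma]$ and on $[\gamma,1-A]$, so three values have to be checked.

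* At $r=0$, we have $\Psi(v,0)=v(1-v/A)\le v(1-v)$.
* At $r=\gamma>0$, we have $\gamma=B-A$ and $v-\gamma\le v-v\gamma/B=vA/B$. Hence
$$\Psi(v,\gamma)\le\frac{v\gamma}B+\frac{v(A-v)}B=v\Big(1-\frac vB\Big)\le v(1-v).$$
* At $r=1-A$, we have $r-\gamma=1-(A\vee B)$. Since $m(1-m)\le1/4<v$,
$$(1-A)(1-B)=(1-m)(r-\gamma)\le v(r-\gamma)/m .$$
The first term of $\Psi(v,1-A)$ is thus at most $v(1-A)$. The second is at most $v(A-v)$, because $v+A-1\le vA$. The two bounds add up to $v(1-v)$.

This proves (4). Its right-hand side is at most $1/4$, with equality at $(1/4,1/2)$. ∎

**Proof of Corollary 1.** Nelsen's copula takes the values $0$ and $1/3$ at $(\frac13,\frac23)$ and $(\frac23,\frac13)$. By (4), the values of a member of $\mathcal L_2$ at these points differ by at most $2/9$. The distance is therefore at least $(1/3-2/9)/2=1/18$. For $d>2$, append independent coordinates and note that bivariate margins of members of $\mathcal L_d$ belong to $\mathcal L_2$. ∎

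**Proof of Proposition 2.** *Upper bound.* Take the copula (5) and $\nu=\lfloor\log_2d\rfloor\ge3$. Let $\mathbf x$ equal $1-\nu/d$ on the first $m$ coordinates and $1$ elsewhere. Define $\mathbf y$ in the same way on the last $m$ coordinates. Then
$$\tilde C(\mathbf x)=1-\frac\nu d,\qquad\tilde C(\mathbf y)=\prod_{i=0}^{\nu-1}\frac{d-m-i}{d-i}\le2^{-\nu}.$$
For even $d$, the inequality holds because each ratio is at most $1/2$. For odd $d$, the first three ratios have product $(m^2-1)/\{2(4m^2-1)\}<1/8$, and the others are at most $1/2$. With $f=\log_2d-\nu\in[0,1)$, we obtain
$$d\{1-\mu(\mathcal L_d)\}\le\nu+d\,2^{-\nu}=\log_2d-f+2^f\le\log_2d+1 .$$

*Lower bound.* All $O(\cdot)$ constants below are absolute, and $d$ is large. Let $\tilde C\in\mathcal L_d$, let $\mathbf y$ be a rearrangement of $\mathbf x$, and put $P=\tilde C(\mathbf x)$, $Q=\tilde C(\mathbf y)$ and $\Delta=P-Q$. We may assume that $\Delta\ge1-(\log_2d+1)/d$. Then $\epsilon=1-P$ and $L=-\ln P$ are $O(\ln d/d)$.

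Let $\mathbf x^{(k)},\mathbf y^{(k)}$ be the distorted arguments of $C_k$, and let $P_k,Q_k$ be the values of $C_k$ at these points. Each $P_k$, and each coordinate of $\mathbf x,\mathbf y,\mathbf x^{(k)},\mathbf y^{(k)}$, is at least $1-\epsilon$.

Put $J=\{j:y_j<x_j\}$ and $\theta=\max(|J|/d,\frac12)$. Since $\prod_jx_j=\prod_jy_j$,
$$T:=\sum_{j\in J}\ln\frac{x_j}{y_j}=\sum_{j\notin J}\ln\frac{y_j}{x_j}\le\min(|J|,d-|J|)\,L\le(1-\theta)\,dL .\tag{8}$$
We have $s-t\le\ln(s/t)$ for $0<t\le s\le1$. Thus (3) gives $\Delta\le T$, and so $1/(1-\theta)=O(\ln d)$. The same inequality and (1) show that the nonnegative numbers
$$S_k=\sum_{j\in J}\big(x_j^{(k)}-y_j^{(k)}\big)$$
satisfy $\sum_kS_k\le T$.

Let $\kappa=-\theta^{-1}\ln(1-\theta)$. As functions of $\theta$, $\kappa$ increases and $(1-\theta)\kappa$ decreases. Therefore
$$\kappa\ge\ln4,\qquad(1-\theta)\kappa\le\ln2 .\tag{9}$$
We claim that, for some $\delta=O(\ln d/\sqrt d)$ and every $k$,
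$$Q_k\ge P_k\exp\{-(1+\delta)\kappa S_k\}.\tag{10}$$

Suppose first that $S_k\le1/4$. By (3) and the inequality $1-t\ge4^{-t}$ on $[0,1/2]$, we have $Q_k\ge P_k-S_k\ge P_k4^{-S_k/P_k}$. This gives (10), by (9) and $P_k\ge1-\epsilon$.

Suppose next that $S_k>1/4$. Let $\mathbf V\sim C_k$, and use the notation of Lemma 1 in Appendix B. Put $\mathbf z=\mathbf x^{(k)}\wedge\mathbf y^{(k)}$ and
$$w(t)=m_{\mathbf z}(t)-m_{\mathbf x^{(k)}}(t)=\#\{j\in J:y_j^{(k)}<t\le x_j^{(k)}\},\qquad Y=\frac1d\sum_{l=1}^dw(V_{[l]}).$$
Then $0\le w\le\theta d$, and $w$ vanishes on $[0,1-\epsilon]$. The margins of $\mathbf V$ are uniform, so $\mathrm EY=S_k$.

With $\eta=d^{-1/2}$, consider the event
$$G=\{p(\mathbf x^{(k)})\ge1-\eta,\ \ N(1-\epsilon)\le\eta d\}.$$
We have $\mathrm Ep(\mathbf x^{(k)})=P_k\ge1-\epsilon$ and $\mathrm EN(1-\epsilon)=d\epsilon$. Markov's inequality then gives $1-\Pr(G)\le2\epsilon/\eta=O(\ln d/\sqrt d)$.

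We now work on $G$ and use the second product in (11). Its first factor at $\mathbf x^{(k)}$ is at least $1-\eta$, so $m_{\mathbf x^{(k)}}(V_{[l]})\le m_{\mathbf x^{(k)}}(V_{[1]})\le\eta d$ for all $l$. Also, $w(V_{[l]})>0$ forces $l\le\eta d$. Since $\theta<1-2\eta$ for large $d$,
$$\frac{p(\mathbf z)}{p(\mathbf x^{(k)})}=\prod_l\Big(1-\frac{w(V_{[l]})}{d-l+1-m_{\mathbf x^{(k)}}(V_{[l]})}\Big)_+\ge\prod_l\Big(1-\frac{w(V_{[l]})}{(1-2\eta)d}\Big)\ge e^{-\kappa'Y}.$$
The last step uses the concavity of $t\mapsto\ln\{1-t/(1-2\eta)\}$ on $[0,\theta]$, with
$$\kappa'=-\frac1\theta\ln\Big(1-\frac\theta{1-2\eta}\Big)=\kappa+O\Big(\frac\eta{1-\theta}\Big)=\kappa+O\Big(\frac{\ln d}{\sqrt d}\Big).$$
Jensen's inequality, conditionally on $G$, yields
$$Q_k\ge\mathrm Ep(\mathbf z)\ge(1-\eta)\Pr(G)\exp\{-\kappa'S_k/\Pr(G)\}.$$
The prefactor is $\exp\{-O(\ln d/\sqrt d)\}$. It can be absorbed in the exponent because $\kappa S_k>1/4$. As $P_k\le1$, this proves (10).

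Multiplying (10) over $k$ and using (8) and (9), we get
$$Q\ge P\,2^{-(1+\delta)dL}=(1-o(1))\,2^{-d\epsilon}.$$
For $\alpha>0$, the minimum of $t+\alpha2^{-t}$ over $t\in\mathbb R$ is $\log_2(\alpha e\ln2)$. Hence
$$d(1-\Delta)=d\epsilon+dQ\ge\log_2d+\log_2(e\ln2)-o(1),$$
uniformly in $\tilde C$, $\mathbf x$ and $\mathbf y$. Finally, $\log_2(e\ln2)>0.913$. ∎

**Proof of Proposition 3.** Let $\mathbf y$ be a rearrangement of $\mathbf x$. We may assume that $\tilde C(\mathbf x)=e^{-L}>0$. Put $\xi_j=-\ln x_j$ and $\xi_j^{(k)}=-\ln g_j^{(k)}(x_j)$, and define $\eta_j,\eta_j^{(k)}$ from $\mathbf y$ in the same way. All $\xi_j$, and hence all $\eta_j$, are at most $L$. For each $k$,
$$\max_j\eta_j^{(k)}\le\max_j\xi_j^{(k)}+\sum_j\big(\eta_j^{(k)}-\xi_j^{(k)}\big)_+ .$$
For fixed $j$, the differences $\eta_j^{(k)}-\xi_j^{(k)}$ are all nonnegative or all nonpositive. Summing over $k$ therefore gives
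$$-\ln\tilde C(\mathbf y)\le L+\sum_j(\eta_j-\xi_j)_+.$$
Moreover, $M\ge\Pi$ and (1) imply $\tilde C\ge\Pi$, so that $-\ln\tilde C(\mathbf y)\le\sum_j\eta_j=\sum_j\xi_j$. Adding the two bounds,
$$-2\ln\tilde C(\mathbf y)\le L+\sum_j(\xi_j\vee\eta_j)\le(d+1)L .$$

We now show that equality occurs for every value $\tilde C(\mathbf x)=q\in(0,1)$. Set aside coordinate $1$ if $d$ is odd, and coordinates $1$ and $2$ if $d$ is even. Split the other coordinates into two sets $I,J$ of equal size. Let $(x_j,y_j)=(q,1)$ on $I$ and $(x_j,y_j)=(1,q)$ on $J$.

For odd $d$, take $x_1=y_1=q$ and $\tilde C(\mathbf u)=\big(\min_{j\in I\cup\{1\}}u_j\big)\prod_{j\in J}u_j$. For even $d$, take $(x_1,x_2)=(y_2,y_1)=(q,\sqrt q)$ and
$$\tilde C(\mathbf u)=\min\Big\{u_1\vee\sqrt q,\ \min_{j\in I}\sqrt{u_j}\Big\}\,\min\Big\{1\wedge\frac{u_1}{\sqrt q},\ u_2,\ \min_{j\in I}\sqrt{u_j}\Big\}\prod_{j\in J}u_j ,$$
where an empty minimum equals $1$. Both copulas belong to $\mathcal L_d^{\rm co}$, since a coordinate absent from a factor corresponds to the constant distortion $1$. In both cases $\tilde C(\mathbf x)=q$ and $\tilde C(\mathbf y)=q^{(d+1)/2}$. Maximizing $q-q^{(d+1)/2}$ gives the stated value. ∎

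**Proof of Proposition 4.** Partition $[0,1]^d$ into cubes $B$ of side $1/n$. Let $w_B$ be the $C$-mass of $B$, and let $F_{B,j}$ be the uniform cdf on its $j$th side. The function
$$D_n(\mathbf u)=\sum_Bw_B\min_jF_{B,j}(u_j)$$
is the usual check-min approximation [18]. It is a copula that agrees with $C$ on the grid, so $D_n\to C$ uniformly. We have
$$e^{D_n(\mathbf u)-1}=\prod_B\min_j\exp\{-w_B(1-F_{B,j}(u_j))\}.$$
This is a product of comonotonic factors whose $j$th distortions multiply to $e^{u_j-1}$.

Since $\phi'(t)=t/(1-t)$, the functions $\phi_1$ and $\phi_2$ are nonnegative and nondecreasing. The remaining terms of $D_n^\sharp$ are thus $d+1$ further comonotonic factors. Their $j$th distortions multiply to $e^{-\phi(1-u_j)}=u_je^{1-u_j}$. Hence (1) holds, $D_n^\sharp\in\mathcal L_d^{\rm co}$, and $D_n^\sharp\to C^\sharp$ uniformly.

To prove (6), we may take $\mathbf u\in(0,1]^d$. Put $s=1-C(\mathbf u)$, $t_j=1-u_j$ and $t=\max_jt_j$. Then $t\le s\le\min(1,\sum_jt_j)$, and
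$$-\ln C^\sharp(\mathbf u)=s+\sum_j\phi_1(t_j)+\phi_2(t).$$
The function $\phi_1$ is convex and nondecreasing, and it equals $\phi$ on $[0,1/d]$. Therefore
$$-\ln C^\sharp(\mathbf u)\ge s+d\,\phi(s/d)=-d\ln(1-s/d).$$
In the other direction, $\phi_1(t)\le t/(d-1)$ gives
$$-\ln C^\sharp(\mathbf u)\le s+(d-1)\phi_1(t)+\phi(t)\le s-\ln(1-t)\le-2\ln(1-s).$$
This proves (6).

It follows that $C-C^\sharp\le C-C^2\le1/4\le(1-1/d)^d$. Also, $C^\sharp-C\le(1-s/d)^d-(1-s)$. The right-hand side is nondecreasing in $s\in[0,1]$, so it is at most $(1-1/d)^d$. Thus $R(\mathcal L_d^{\rm co})\le(1-1/d)^d$.

Conversely, $H_d$ vanishes at $(1-1/d,\dots,1-1/d)$. Every member of $\mathcal L_d^{\rm co}$ dominates $\Pi$, and so is at least $(1-1/d)^d$ at that point. ∎

**Proof of Proposition 5.** Fix $k$, and let $\mathbf z\ge\mathbf u$ be the distorted argument of $C_k$. Apply Lemma 1 to $\mathbf V\sim C_k$, and put
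$$Z_i=\min\Big\{1,\frac{N(z_{(i)})}{d-n+1}\Big\},\qquad i\in\{1,\dots,n\}.$$
We have $z_{(i)}=1$ for $i>n$. The first product in (11) therefore gives $C_k(\mathbf z)\ge\mathrm E\prod_{i\le n}(1-Z_i)$.

With $\lambda=d/(d-n+1)$, we have $\mathrm EZ_i\le\lambda(1-z_{(i)})$. Moreover, $\max_iZ_i=Z_1$ and $\mathrm EZ_1\le\lambda\{1-M(\mathbf u)\}<1$. By Lemma 2,
$$-\ln C_k(\mathbf z)\le\frac{\lambda\sum_j(1-z_j)}{1-\lambda\{1-M(\mathbf u)\}}\le\frac{-\sum_j\ln z_j}{M(\mathbf u)-(n-1)/d}.$$
Summing over $k$ and using (1) completes the proof. ∎

**Proof of Corollary 2.** The upper bound follows from Proposition 4. For the lower bound, let $n=\lceil\sqrt d\,\rceil$, and let $\mathbf u$ equal $1-1/n$ on the first $n$ coordinates and $1$ elsewhere. The copula obtained from $H_n$ by appending independent coordinates vanishes at $\mathbf u$. On the other hand,
$$-\ln\Pi(\mathbf u)\le\frac1{1-1/\sqrt d},\qquad M(\mathbf u)-\frac{n-1}d\ge1-\frac2{\sqrt d}.$$
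Proposition 5 gives $-\ln\tilde C(\mathbf u)\le1/(1-3/\sqrt d)$ for every $\tilde C\in\mathcal L_d$. ∎

**Proof of Proposition 6.** Choose $\varepsilon\in(0,1/2)$ with $3\varepsilon\le2\delta$, and an integer $n$ with $(1-\varepsilon)^n\le\varepsilon$. Let $b=\lfloor\sqrt d\rfloor$, and split $b^2$ of the coordinates into $b$ blocks of size $b$. Let $C\in\mathcal L_d^{\rm co}$ be comonotonic within each block, with the blocks and the remaining coordinates independent.

Given $\tilde C\in\mathcal L_d$ with $K$ factors, assign to coordinate $j$ the label
$$\Big(\Big\lfloor\frac{nK}\varepsilon\big\{1-g_j^{(k)}(1-\varepsilon)\big\}\Big\rfloor\Big)_{k\le K}.$$
By (1), $\sum_k\{1-g_j^{(k)}(1-\varepsilon)\}\le-\ln(1-\varepsilon)\le2\varepsilon$. A label thus consists of $K$ nonnegative integers with sum at most $2nK$. There are at most $\binom{2nK+K}K\le2^{(2n+1)K}$ labels.

If $K\le c\ln d$ with $c=c(n)$ small enough, then $b>n2^{(2n+1)K}$ for large $d$. More than $nb$ of the $b^2$ coordinates then share a label. Among them are $n$ coordinates in one block, and also $n$ coordinates in distinct blocks. Let $\mathbf x$ and $\mathbf y$ equal $1-\varepsilon$ on these two sets, respectively, and $1$ elsewhere.

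By symmetry and (3), each factor of $\tilde C$ changes by at most $\varepsilon/K$ between $\mathbf x$ and $\mathbf y$. Hence $|\tilde C(\mathbf x)-\tilde C(\mathbf y)|\le\varepsilon$. However, $C(\mathbf x)-C(\mathbf y)\ge1-2\varepsilon$. Therefore $2\|C-\tilde C\|_\infty\ge1-3\varepsilon\ge1-2\delta$. ∎

## Appendix B. Auxiliary results

The first lemma is the classical count of rook placements on a Ferrers board [10], read by rows and by columns.

**Lemma 1.** *Let $\mathbf V$ have a symmetric $d$-variate copula as its cdf, and let $V_{[1]}\ge\dots\ge V_{[d]}$ be its order statistics. For $\mathbf z\in[0,1]^d$ with ordered coordinates $z_{(1)}\le\dots\le z_{(d)}$, put*
$$p(\mathbf z)=\Pr(\mathbf V\le\mathbf z\mid V_{[1]},\dots,V_{[d]}),\qquad N(t)=\#\{l:V_{[l]}>t\},\qquad m_{\mathbf z}(t)=\#\{j:z_j<t\}.$$
*Then, almost surely,*
$$p(\mathbf z)=\prod_{i=1}^d\Big(1-\frac{N(z_{(i)})}{d-i+1}\Big)_+=\prod_{l=1}^d\Big(1-\frac{m_{\mathbf z}(V_{[l]})}{d-l+1}\Big)_+ .\tag{11}$$

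**Proof.** Given the order statistics, $\mathbf V$ is distributed as their assignment to the coordinates by a uniform random bijection. We count the bijections for which $\mathbf V\le\mathbf z$.

Fill the coordinates in increasing order of their thresholds. At step $i$ there are $d-N(z_{(i)})$ admissible values, and the $i-1$ values already used are among them. Dividing the resulting count by $d!$ gives the first product.

Alternatively, place the values in decreasing order. At step $l$ there are $d-m_{\mathbf z}(V_{[l]})$ admissible coordinates, and the $l-1$ coordinates already used are among them. This gives the second product. ∎

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be $[0,1]$-valued random variables with $\zeta=\mathrm E\max_iZ_i<1$. Then*
$$\mathrm E\prod_{i=1}^n(1-Z_i)\ge\exp\Big(-\frac{\sum_i\mathrm EZ_i}{1-\zeta}\Big).$$

**Proof.** Let $\varphi(w,t)=we^{-t/w}$ for $w>0$, and $\varphi(0,t)=0$. This function is continuous on $[0,\infty)^2$. It is convex there, being the perspective of $t\mapsto e^{-t}$ [11].

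Put $Z=\max_iZ_i$ and $T=\sum_iZ_i-Z$. Apply $1-z\ge e^{-z/(1-z)}$ to all factors except one at which the maximum is attained. This gives $\prod_i(1-Z_i)\ge\varphi(1-Z,T)$, which also holds when $Z=1$. By Jensen's inequality,
$$\mathrm E\prod_i(1-Z_i)\ge(1-\zeta)\,e^{-\mathrm ET/(1-\zeta)}\ge e^{-(\zeta+\mathrm ET)/(1-\zeta)}.$$
Since $\zeta+\mathrm ET=\sum_i\mathrm EZ_i$, the result follows. ∎

## References

[1] S. Agrawal, Y. Ding, A. Saberi, Y. Ye, Price of correlations in stochastic optimization, Oper. Res. 60 (2012) 150–162.

[2] J. Arbel, M. Crispino, S. Girard, Dependence properties and Bayesian inference for asymmetric multivariate copulas, J. Multivariate Anal. 174 (2019) 104530.

[3] A.A. Balkema, S.I. Resnick, Max-infinite divisibility, J. Appl. Probab. 14 (1977) 309–319.

[4] B. De Baets, H. De Meyer, R. Mesiar, Asymmetric semilinear copulas, Kybernetika 43 (2007) 221–233.

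[5] P. Diaconis, D. Freedman, Finite exchangeable sequences, Ann. Probab. 8 (1980) 745–764.

[6] F. Durante, Construction of non-exchangeable bivariate distribution functions, Statist. Papers 50 (2009) 383–391.

[7] F. Durante, R. Mesiar, $L^\infty$-measure of non-exchangeability for bivariate extreme value and Archimax copulas, J. Math. Anal. Appl. 369 (2010) 610–615.

[8] F. Durante, P.L. Papini, Non-exchangeability of negatively dependent random variables, Metrika 71 (2010) 139–149.

[9] C. Genest, J.G. Nešlehová, Assessing and modeling asymmetry in bivariate continuous data, in: Copulae in Mathematical and Quantitative Finance, Springer, 2013, pp. 91–114.

[10] J.R. Goldman, J.T. Joichi, D.E. White, Rook theory I. Rook equivalence of Ferrers boards, Proc. Amer. Math. Soc. 52 (1975) 485–492.

[11] J.-B. Hiriart-Urruty, C. Lemaréchal, Fundamentals of Convex Analysis, Springer, 2001.

[12] M. Harder, U. Stadtmüller, Maximal non-exchangeability in dimension $d$, J. Multivariate Anal. 124 (2014) 31–41.

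[13] A. Khoudraji, Contributions à l'étude des copules et à la modélisation de valeurs extrêmes bivariées, Ph.D. thesis, Université Laval, 1995.

[14] E.P. Klement, R. Mesiar, How non-symmetric can a copula be?, Comment. Math. Univ. Carolin. 47 (2006) 141–148.

[15] D. Kokol Bukovšek, T. Košir, B. Mojškerc, M. Omladič, Non-exchangeability of copulas arising from shock models, J. Comput. Appl. Math. 358 (2019) 61–83.

[16] E. Liebscher, Construction of asymmetric multivariate copulas, J. Multivariate Anal. 99 (2008) 2234–2250; erratum, 102 (2011) 869–870.

[17] M.D. McKay, R.J. Beckman, W.J. Conover, A comparison of three methods for selecting values of input variables in the analysis of output from a computer code, Technometrics 21 (1979) 239–245.

[18] P. Mikusiński, M.D. Taylor, Some approximations of $n$-copulas, Metrika 72 (2010) 385–414.

[19] R.B. Nelsen, Extremes of nonexchangeability, Statist. Papers 48 (2007) 329–336.
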